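\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{goal}[theorem]{Goal}
\numberwithin{equation}{section}
\newcommand{\Hol}{\mathcal O}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Mixed controllability of a heat cascade\\ and the complex singularities of its coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two heat equations on an interval are coupled in cascade by a real bounded coefficient $q(x)$, and the first one is controlled on a subinterval $\omega$. Can the second component be driven exactly to zero while the first one approaches an arbitrary target? Assume that $q$ is $C^2$ and nonzero on an open subset of full measure of $\omega$, so that the system is null and approximately controllable. We answer the question except for one critical position of each endpoint of $\omega$. On each side of $\omega$, the primitive of $q$ has to extend to an odd holomorphic function on a complex square, up to finitely many explicit logarithmic singularities, which are purely imaginary and commensurable. Otherwise, on that side, the final value of the first component is confined to a finite-dimensional space. In any space dimension, we show that the property forces $q$ to be real analytic on an open subset of full measure of the uncontrolled region.
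\end{abstract}

\section{Introduction}

This note studies the mixed range inclusion of Lissy \cite{L} for a cascade of two heat equations with a space-dependent coupling. Let $A=(A_1,A_2)$ and $B=(B_1,B_2)$ be operators with values in a product of Hilbert spaces. The inclusion asks that, given $h_1$ and $\varepsilon>0$, a single $h_2$ satisfies both $A_1h_1=B_1h_2$ and $\|A_2h_1-B_2h_2\|\leqslant\varepsilon$. It requires
\begin{equation}\label{necL}
\mathcal R(A_1)\subset\mathcal R(B_1),\qquad \mathcal R(A)\subset\overline{\mathcal R(B)},
\end{equation}
where $\mathcal R$ denotes the range, and an abstract example shows that \eqref{necL} is not sufficient \cite[Propositions 1.5 and 2.3]{L}. As an application, \cite[Proposition 3.1]{L} treats a heat cascade with constant coupling: the directly controlled component is driven to zero, and the other one is controlled approximately.

We exchange the roles of the two components and let the coupling be a function $q(x)$. The gap between \eqref{necL} and the mixed inclusion then shows up in a standard control system, and it depends on the singularities of $q$ in the complex plane. On an interval, we determine the couplings for which the mixed property holds (Theorem \ref{th:main}), under a nondegeneracy assumption inside the control region and apart from one critical length on each side of it. For instance, take
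$$q(x)=\frac1{1+x^2}+\frac1{\mu^2+x^2},\qquad 1<\mu<a<\ell,$$
on $(0,\ell)$, with a control on $(a,\ell)$. The property holds if and only if $\mu$ is rational. In higher dimension, we obtain a necessary condition of analyticity (Proposition \ref{dimd}).

The earlier results on mixed controllability that we know for partial differential equations are positive ones. Besides \cite{L}, see \cite{Z} for thermoelasticity, \cite[Theorem 1.4]{DLM} for a heat-wave cascade, and \cite[Section 5.2]{O} for a related exact-null problem. Space-dependent couplings are known to obstruct partial null controllability \cite{ACD}, and also null controllability when they are supported away from the control region \cite{ABGT}. The obstruction found here is different, since it occurs for systems that are null controllable in any time. We rely on the description of the reachable states of the scalar heat equation by holomorphic functions \cite{MRR,DE}, which was completed in \cite{HO} and extended to lower order terms in \cite{ET}. In \cite{ET}, holomorphy of the coefficients is an assumption. Here $q$ is only bounded, and its analytic continuation is a conclusion.

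\subsection{Reachable states of the heat equation}

For $s\in\mathbb C$ and $L>0$, we set
$$|s|_1=|\re s|+|\im s|,\qquad S_L=\{s\in\mathbb C:\ |s|_1<L\}.$$
We write $\Hol(S_L)$ for the holomorphic functions on the square $S_L$, and identify them with their restrictions to $(-L,L)$. The space of holomorphic germs at $0$ is $\Hol_0$, and the \emph{order} of a nonzero germ is its order of vanishing at $0$. The logarithm is the principal one, and $\mathbb N$ contains $0$. Solutions may be complex-valued. As our systems have real coefficients, this does not affect controllability.

\begin{theorem}\label{heat}
Let $L,T>0$.
\begin{itemize}
\item[(i)] (\cite{MRR}, see \cite[Theorem 1.2]{DE}) If $u_t=u_{xx}$ in $(0,\infty)\times(-L,L)$, then $u(T)\in\Hol(S_L)$.
\item[(ii)] (\cite[Theorem 1.1]{DE}) If $f\in\Hol(S_L)$ and $0<L'<L$, there is $u\in C^\infty([0,T]\times[-L',L'])$ with $u_t=u_{xx}$, $u(0)=0$ and $u(T)=f$.
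\end{itemize}
\end{theorem}

These results are stated in the references for $L^2$ boundary controls. The form above follows by applying them on slightly smaller intervals and using interior regularity. If $f$ is odd in (ii), we may replace $u$ by its odd part.

\subsection{A mixed problem for a cascade system}

Let $T>0$, $\Omega=(0,\ell)$ and $\omega=(a,b)$, with $0<a<b\leqslant\ell$. Let $q\in L^\infty(\Omega)$ be real-valued. For $h\in L^2((0,T)\times\omega)$, consider
\begin{equation}\label{sys}
\left\{\begin{array}{rcll}
y_t-y_{xx}&=&\mathbf 1_\omega h&\text{ in }(0,T)\times\Omega,\\
z_t-z_{xx}&=&q(x)y&\text{ in }(0,T)\times\Omega,\\
y=z&=&0&\text{ on }(0,T)\times\partial\Omega,\\
(y,z)(0)&=&(y^0,z^0)&\text{ in }\Omega.
\end{array}\right.
\end{equation}

\begin{goal}\label{goal}
Given any $y^0,z^0,y^T\in L^2(\Omega)$ and $\varepsilon>0$, find $h$ such that $z(T)=0$ and $\|y(T)-y^T\|_{L^2(\Omega)}\leqslant\varepsilon$.
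\end{goal}

This is the mixed inclusion for the following operators: $A(y^0,z^0,y^T)=(z(T),y(T)-y^T)$, computed with $h=0$, and $Bh=-(z(T),y(T))$, computed with $y^0=z^0=0$. For our positive results, we assume that
\begin{equation}\label{hyp}
q\text{ is of class }C^2\text{ and has no zero on an open set }\omega_0\subset\omega\text{ with }|\omega\setminus\omega_0|=0.
\end{equation}
Let $\mathcal E$ be the space of those $f\in L^2(\Omega)$ such that some control steers $(0,0)$ to $(y(T),z(T))=(f,0)$.

\begin{proposition}\label{easy}
Assume \eqref{hyp}.
\begin{itemize}
\item[(i)] System \eqref{sys} is null and approximately controllable in time $T$. In particular, \eqref{necL} holds.
\item[(ii)] From any initial state, one can achieve $y(T)=0$ with $z(T)$ arbitrarily close to any target.
\item[(iii)] Goal \ref{goal} holds if and only if $\mathcal E$ is dense in $L^2(\Omega)$.
\end{itemize}
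\end{proposition}

\begin{remark}
By (ii), the property of \cite[Proposition 3.1]{L} holds for every coupling satisfying \eqref{hyp}. Only the exchanged problem is sensitive to the values of $q$ outside $\omega$.
\end{remark}

\begin{proof}
Null controllability holds as soon as $q$ or $-q$ has a positive lower bound on an open subset of $\omega$, see \cite{GT}. Hence the set of states reachable at time $T$ does not depend on the initial state, which gives (iii). This set contains the final states of all uncontrolled solutions. They are dense, since the semigroup is analytic, and this gives (i). Those issued from $(0,z^0)$ are dense in $\{0\}\times L^2(\Omega)$, and this gives (ii).
\end{proof}

\section{Main result}

\begin{definition}\label{adm}
Let $0<L\leqslant\ell$. We call $q$ \emph{$L$-admissible} if there are an odd function $H\in\Hol(S_L)$, a number $\beta>0$ and real numbers $\nu,c_1,c_2,\dots$ such that
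\begin{equation}\label{form}
\int_0^xq(\xi)\,d\xi=H(x)+\sum_{1\leqslant k<L/\beta}c_k\,\im\left(e^{ik\nu x}\log\Big(1+\frac{ix}{k\beta}\Big)\right),\qquad 0<x<L.
\end{equation}
We denote by $L_*(q)$ the supremum of such $L$, with $L_*(q)=0$ if there is none.
\end{definition}

The term of index $k$ in \eqref{form} is odd and belongs to $\Hol(S_{k\beta})$. So $q$ is $L$-admissible for every $0<L<L_*(q)$. We set $\check q(x)=q(\ell-x)$.

\begin{theorem}\label{th:main}
Let $\mathcal F$ be the space of the restrictions $y(T)_{|(0,a)}$, where $(y,z)$ ranges over all solutions of \eqref{sys}, for all initial states and all controls, such that $z(T)=0$ on $(0,a)$.
\begin{itemize}
\item[(i)] (rigidity) If $q$ is not $a$-admissible, then $\mathcal F$ is finite-dimensional. If the even extension of $q$ is not almost everywhere equal to a real analytic function on $(-a,a)$, then $\mathcal F=\{0\}$. When $b<\ell$, the same holds on $(b,\ell)$, with $\check q$ and $\ell-b$ in place of $q$ and $a$.

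In particular, Goal \ref{goal} fails if $a>L_*(q)$ or $\ell-b>L_*(\check q)$.
\item[(ii)] (mixed controllability) Assume \eqref{hyp}. If $a<L_*(q)$, and if either $b=\ell$ or $\ell-b<L_*(\check q)$, then Goal \ref{goal} holds.
\end{itemize}
\end{theorem}

\begin{remark}
\begin{itemize}
\item The conditions do not depend on $T$. The critical lengths $a=L_*(q)$ and $\ell-b=L_*(\check q)>0$ are not decided in general.
\item For $\nu=0$, the sum in \eqref{form} contributes $\sum_k c_kk\beta/(x^2+k^2\beta^2)$ to $q$. For $\nu\neq0$, it gives $q$ logarithmic branch points. So the good couplings need not even be meromorphic in the square.
\end{itemize}
\end{remark}

The proof has four parts. We reduce the problem to a holomorphy condition for an explicit Volterra operator. We find the only type of singularity of $q$ for which this condition can have infinitely many independent solutions. We continue $q$ to the whole square. Finally, each singularity imposes a reflection symmetry on $y(T)$, and we determine when these symmetries are compatible.

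\subsection{Reduction to a Volterra operator}

For functions $Q$ and $f$, set
\begin{equation}\label{K}
K_Qf(s)=\int_0^sQ(\xi)f(2\xi-s)\,d\xi=s\int_0^1Q(ts)f((2t-1)s)\,dt.
\end{equation}
If $Q$ is Lipschitz and $f$ is smooth, then $(K_Qf)'=Qf-K_Qf'$, and therefore
\begin{equation}\label{comm}
(K_Qf)''=K_Qf''+Q'f.
\end{equation}
This operator is the term of first order, with respect to the potential, in the classical transformation operator of Sturm--Liouville theory \cite[Chapter 1]{M}. We also note that
\begin{equation}\label{gauge}
K_{e^{\kappa s}Q}\big(e^{-\kappa s/2}g\big)=e^{\kappa s/2}K_Qg,\qquad\kappa\in\mathbb C.
\end{equation}
For $Q$ Lipschitz on $(-L,L)$, we define
$$V_L(Q)=\{f\in\Hol(S_L):\ K_Qf\in\Hol(S_L)\},$$
and we let $V^{\rm odd}_L(Q)$ be the subspace of its odd elements. By \eqref{K}, adding an element of $\Hol(S_L)$ to $Q$ does not change $V_L(Q)$.

\begin{proposition}\label{red}
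Let $Q$ be the odd extension of $x\mapsto\int_0^xq$.
\begin{itemize}
\item[(i)] We have $\mathcal F\subset V_a^{\rm odd}(Q)$.
\item[(ii)] Assume \eqref{hyp}, and let $a<L\leqslant\ell$. For every $f\in V_L^{\rm odd}(Q)$, there is an element of $\mathcal E$ equal to $f$ on $(0,a)$ and to $0$ on $(b,\ell)$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Extend $h$ by $0$ for $t>T$, extend $y$ and $z$ as odd functions of $x$, and extend $q$ as an even one. In $(0,\infty)\times(-a,a)$, $y$ solves the heat equation. By \eqref{comm}, so does $z+K_Qy$. If $z(T)=0$ on $(0,a)$, Theorem \ref{heat} shows that $y(T)$ and $K_Qy(T)$ belong to $\Hol(S_a)$.

(ii) We use a cut-off and solve the second equation for $y$, as in the fictitious control method \cite{GP}. Choose a compact interval $J\subset\omega_0\cap(a,L)$ with nonempty interior, and $L'\in(\max J,L)$. Let $\chi$ be smooth, equal to $1$ on the left of $J$ and to $0$ on its right. The operator $K_Q$ preserves oddness. So Theorem \ref{heat} gives smooth odd solutions $Y,W$ of the heat equation on $[0,T]\times[-L',L']$, vanishing at $t=0$, with $Y(T)=f$ and $W(T)=K_Qf$.

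By \eqref{comm}, the odd function $Z=W-K_QY$ satisfies $Z_t-Z_{xx}=qY$. Moreover $Z(0)=Z(T)=0$, and $Z$ is $C^4$ near $J$. Put
$$z=\chi Z,\qquad y=\chi Y-\frac{2\chi'Z_x+\chi''Z}{q},$$
where the quotient is $0$ outside $J$. Then $z_t-z_{xx}=qy$, and $h=y_t-y_{xx}$ is bounded and supported in $[0,T]\times J$. This solution goes from $(0,0)$ to $(\chi f,0)$.
\end{proof}

\begin{lemma}\label{real}
If $Q$ is Lipschitz on $(-L,L)$ and $V_L(Q)\neq\{0\}$, then $Q$ is real analytic on $(-L,L)$.
\end{lemma}

\begin{proof}
Let $f\in V_L(Q)\setminus\{0\}$ and $x_0\in(-L,L)$. Subtracting a constant, we may assume $Q(x_0)=0$. The function $\int_0^{x_0}Q(\xi)f(2\xi-s)\,d\xi$ is holomorphic near $s=x_0$. After a translation, we are thus reduced to the case where $x_0=0$, $f\in\Hol_0$ and $K_Qf\in\Hol_0$.

Let $m$ be the order of $f$, and let $u(s)=Q(s)/s$, a bounded function. Dividing $(K_Qf)'=Qf-K_Qf'$ by $sf(s)$ gives
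$$u(s)-\int_0^1k(s,t)u(ts)\,dt=G(s),\qquad k(s,t)=\frac{ts\,f'((2t-1)s)}{f(s)},$$
with $G$ meromorphic near $0$. The kernel is holomorphic in $s$ near $0$, and $k(0,t)=mt(2t-1)^{m-1}$, so that $\int_0^1|k(0,t)|\,dt\leqslant1/2$. For small $\rho$, the integral operator is therefore a strict contraction both on $L^\infty(-\rho,\rho)$ and on the bounded holomorphic functions on $\{|s|<\rho\}$. The function $G$ is bounded on the real axis near $0$, hence holomorphic. By uniqueness, $u$ is the restriction of the holomorphic solution.
\end{proof}

For $p\in\mathbb C\setminus\mathbb R$ and $\kappa\in\mathbb C$, set
$$\Lambda_{p,\kappa}(s)=e^{\kappa s}\log(1-s/p).$$
This function is holomorphic outside the half-line $\{tp:\ t\geqslant1\}$. We call $f$ \emph{$\kappa$-odd at $p$} if $e^{\kappa s/2}f(s)$ is an odd function of $s-p$, that is,
\begin{equation}\label{odd}
f(2p-s)=-e^{\kappa(s-p)}f(s)
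\end{equation}
near $p$. For $f\in\Hol(S_L)$ and $p\in S_L$, this identity then holds on the whole convex set $S_L\cap(2p-S_L)$.

\begin{lemma}\label{conv}
If $p\in S_L\setminus\mathbb R$ and $f\in\Hol(S_L)$ is $\kappa$-odd at $p$, then $f\in V_L(\Lambda_{p,\kappa})$.
\end{lemma}

\begin{proof}
By \eqref{gauge}, we may assume $\kappa=0$. A primitive $F$ of $f$ satisfies $F(2p-s)=F(s)$. So
$$\Phi(s,\xi)=\frac{F(2\xi-s)-F(s)}{\xi-p}$$
is holomorphic on $\{(s,\xi):\ s\in S_L,\ 2\xi-s\in S_L\}$. An integration by parts gives, for real $s$,
$$K_{\Lambda_{p,0}}f(s)=-\frac s2\int_0^1\Phi(s,ts)\,dt,$$
and the right-hand side is holomorphic in $S_L$.
\end{proof}

\subsection{The local form of a singularity}

We now place a possible singular point at the origin, and approach it along the positive axis. Let $Q\in C^\infty((0,c])$ and $f\in\Hol_0$. We call $Q$ \emph{$f$-regular} if the function
\begin{equation}\label{E}
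E(s)=\int_c^sQ(\xi)f(2\xi-s)\,d\xi
\end{equation}
coincides with an element of $\Hol_0$ for small $s>0$. Here $c$ is so small that $f$ is holomorphic near $\{|s|\leqslant3c\}$. Decreasing $c$ changes $E$ by an element of $\Hol_0$, so we may do it freely.

\begin{proposition}\label{local}
Let $V$ be an infinite-dimensional space of holomorphic functions on a disc centered at $0$. If $Q$ is $f$-regular for every $f\in V$, then, for small $s>0$,
$$Q(s)=re^{\kappa s}\log s+\varphi(s),\qquad\text{with }r,\kappa\in\mathbb C,\ \varphi\in\Hol_0.$$
If $r\neq0$, then $e^{\kappa s/2}f(s)$ is odd for every $f\in V$.
\end{proposition}

The dimension of $V$ will be used through one fact: the set $\mathcal I$ of the orders of its nonzero elements is infinite.

We need three lemmas. Let $\mathcal N$ be the space of finite sums of terms $s^\alpha(\log s)^j\varphi(s)$, with $\alpha\in\mathbb C$, $j\in\mathbb N$ and $\varphi\in\Hol_0$. Let $\mathcal N_\sigma$ be the subspace obtained by requiring $\re\alpha\geqslant\sigma$. An element of $\mathcal N$ which is $O(s^\sigma)$ as $s\to0^+$ belongs to $\mathcal N_\sigma$. The first lemma is a Frobenius theorem of a classical kind, which goes back to Volterra and Lalesco \cite{La}. We prove the version that we need.

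\begin{lemma}\label{frob}
If $Q$ is $f$-regular for some $f\neq0$, then $Q$ coincides with an element of $\mathcal N$ near $0$.
\end{lemma}

\begin{proof}
Let $m$ be the order of $f$. Since $E'$ is bounded, $v(s)=s^m|Q(s)|$ satisfies, for small $c$,
$$v(s)\leqslant C+C\int_s^cv(\xi)\,\frac{d\xi}{\xi}.$$
By Gronwall's lemma, $Q=O(s^{-N+1/2})$ for some integer $N\geqslant m+2$. Choose $U$ with $U^{(N)}=Q$, and put $\theta=s\frac d{ds}$. The functions $U,\theta U,\dots,\theta^NU$ are bounded. Integrating by parts $N$ times in \eqref{E}, we get
$$\sum_{j=0}^{N-1}(-2)^jf^{(j)}(s)U^{(N-1-j)}(s)+(-2)^N\int_0^sU(\xi)f^{(N)}(2\xi-s)\,d\xi\in\Hol_0.$$
Multiply this by $s^{N-1}/f$. As $s^jf^{(j)}/f$ and $s^{N-1}/f$ are holomorphic, the vector $X=(U,\theta U,\dots,\theta^{N-2}U)$ solves a system
\begin{equation}\label{fuchs}
(\theta-D)X=s\,\mathcal BX+g,\qquad\mathcal BX(s)=B_1(s)X(s)+\int_0^1B_2(s,t)X(ts)\,dt.
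\end{equation}
Here $D$ is a constant matrix, $g,B_1,B_2$ are holomorphic in $s$ near $0$, and $B_2$ is continuous in $(s,t)$. Note that $\mathcal B$ preserves $\mathcal N_0$, understood componentwise.

We claim that for every $n\in\mathbb N$ we can write $X=X_n+R_n$, with $X_n\in\mathcal N_0$ and $|R_n|+|\theta R_n|=O(s^{n/2})$. For $n=0$, take $X_0=0$. If the claim holds for $n$, then $(\theta-D)X$ is a finite sum of monomials $s^\alpha(\log s)^j$ plus $O(s^{n/2+1})$. This is an equation with constant coefficients in the variable $\log s$. By variation of constants, $X$ is a finite sum of such monomials plus a remainder $R_{n+1}$ with the required bound. Since $X$ is bounded, this sum lies in $\mathcal N_0$. The claim follows.

Fix $n$ with $\sigma=n/2>\|D\|+1$, and let $R=R_n$. The function $G=(\theta-D-s\mathcal B)R$ belongs to $\mathcal N_0$ by \eqref{fuchs}, and it is $O(s^\sigma)$. So it belongs to $\mathcal N_\sigma$. No nonzero solution of $(\theta-D)X=0$ is $O(s^{\sigma-1})$, and thus
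\begin{equation}\label{fix}
R=\mathcal J(s\mathcal BR+G),\qquad\mathcal JF(s)=\int_0^1t^{-D}F(ts)\,\frac{dt}t.
\end{equation}
Consider two Banach spaces. The first consists of the continuous functions on $(0,\rho)$ with finite norm $\sup s^{1-\sigma}|F(s)|$. The second consists of the formal sums $\sum s^\alpha(\log s)^j\varphi_{\alpha,j}(s)$, with $\varphi_{\alpha,j}$ bounded and holomorphic in $\{|s|<\rho\}$, and with norm $\sum\|\varphi_{\alpha,j}\|_\infty$. In these sums, $\alpha$ runs over the exponents of $G$, and $j$ runs from $0$ to the degree of $G$ in $\log s$.

On both spaces, $\mathcal B$ and $\mathcal J$ are bounded uniformly for small $\rho$, and multiplication by $s$ has norm at most $\rho$. For small $\rho$, equation \eqref{fix} has therefore a unique solution in each space. The second solution defines an element of the first space, so it equals $R$. Hence $U\in\mathcal N$, and $Q=U^{(N)}\in\mathcal N$.
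\end{proof}

For $m\in\mathbb N$ and $\re\alpha>-1$, set
$$d(\alpha,m)=\int_0^1t^\alpha(2t-1)^m\,dt=\sum_{j=0}^m\binom mj\frac{2^j(-1)^{m-j}}{\alpha+j+1}.$$
The last expression defines $d(\alpha,m)$ for all $\alpha\notin\mathbb Z$ as well. For $n,m\in\mathbb N$, we have
\begin{equation}\label{mono}
K_{s^n}(s^m)=d(n,m)\,s^{n+m+1}.
\end{equation}

\begin{lemma}\label{numbers}
\begin{itemize}
\item[(i)] For $n,m\in\mathbb N$, $d(n,m)=0$ if and only if $n=0$ and $m$ is odd.
\item[(ii)] If $\alpha\notin\mathbb Z$, then $d(\alpha,m)\neq0$ for all large $m$.
\item[(iii)] Let $\lambda(n,m)=2(n+m+1)d(n,m)$. For a fixed integer $n\geqslant3$, as $m\to\infty$,
$$\frac{\lambda(n,m)\lambda(n,m+n)}{\lambda(2n,m)}=1+\frac{n^2}{4m^2}+O(m^{-3}).$$
In particular, this quotient takes each value for only finitely many $m$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For even $m$, the integrand is nonnegative. For odd $m$, group the points $t$ and $1-t$.

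(ii) Integrating the derivative of $t^{\alpha+1}(2t-1)^m$, and continuing in $\alpha$, we obtain
$$(\alpha+m+1)d(\alpha,m)+m\,d(\alpha,m-1)=1,\qquad m\geqslant1.$$
If $\re\alpha\geqslant0$ and $\alpha\neq0$, then $m|d(\alpha,m-1)|<m\int_0^1|2t-1|^{m-1}dt=1$, so that $d(\alpha,m)\neq0$. If $\re\alpha<0$, the recurrence gives by induction
$$(-1)^m(\alpha+1)\binom{\alpha+m+1}{m}d(\alpha,m)=\sum_{j=0}^m\binom{-\alpha-1}{j}.$$
Since $\re(-\alpha-1)>-1$, the right-hand side converges to $2^{-\alpha-1}\neq0$.

(iii) Integrating the derivative of $t^n(2t-1)^{m+1}$ gives $\lambda(n,m)=1+n\,d(n-1,m)$ for $n\geqslant1$. Let $m'=m+1$. Starting from $d(n-3,m)=O(1/m)$ and using this identity three times, we find, for $n\geqslant3$,
$$\lambda(n,m)=1+\frac n{2m'}-\frac{n(n-1)}{4m'^2}+O(m^{-3}),\qquad\log\lambda(n,m)=\frac n{2m'}-\frac{3n^2-2n}{8m'^2}+O(m^{-3}).$$
So the logarithm of the quotient equals
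$$\frac{-4n^2-2(3n^2-2n)+(12n^2-4n)}{8m'^2}+O(m^{-3})=\frac{n^2}{4m^2}+O(m^{-3}).\qedhere$$
\end{proof}

\begin{lemma}\label{kernel}
Let $V$ be as in Proposition \ref{local}, and let $W\in\Hol_0\setminus\{0\}$ satisfy $K_Wf=0$ for all $f\in V$. Then $W=re^{\kappa s}$ for some $r,\kappa\in\mathbb C$, and $e^{\kappa s/2}f$ is odd for all $f\in V$.
\end{lemma}

\begin{proof}
By \eqref{mono} and Lemma \ref{numbers}(i), $W(0)\neq0$ and every $m\in\mathcal I$ is odd. We divide by $W(0)$ and apply \eqref{gauge} with $\kappa=W'(0)/W(0)$. This reduces the proof to the case $W=1+O(s^2)$, in which we must show that $W=1$ and that every $f\in V$ is odd.

Write $W=1+w^++w^-$ and $f=f^++f^-$, where $+$ and $-$ denote even and odd parts. Let $w_j,f_j$ be the Taylor coefficients of $W$ and $f$, and let $m$ be the order of $f\neq0$. By \eqref{mono}, we have $K_1f^-=0$, and the equation $K_Wf=0$ splits according to parity into
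\begin{equation}\label{split}
K_{1+w^+}f^++K_{w^-}f^-=0,\qquad K_{w^+}f^-+K_{w^-}f^+=0.
\end{equation}
If $w^-=0$, then Lemma \ref{numbers}(i) and the first equation give $f^+=0$. The second one then gives $w^+=0$, and we are done.

Otherwise $w^-$ has an odd order $n\geqslant3$. The first equation in \eqref{split} shows that $f^+$ has order $m+n$, with
$$f_{m+n}=-(m+n+1)\,d(n,m)\,w_nf_m.$$
The second one shows that $w^+$ has order $2n$, with
$$w_{2n}\,d(2n,m)f_m=-w_n\,d(n,m+n)f_{m+n}.$$
Therefore $\lambda(n,m)\lambda(n,m+n)/\lambda(2n,m)=2w_{2n}/w_n^2$ for every $m\in\mathcal I$. This contradicts Lemma \ref{numbers}(iii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{local}]
Let $\mathcal X$ be the space of the elements of $\mathcal N$ that are $f$-regular for all $f\in V$. By Lemma \ref{frob}, it suffices to describe $\mathcal X$. Its elements are holomorphic on the universal cover of a punctured disc. Let $\mathcal M$ denote continuation once around $0$, and let $\Gamma_s$ be the path $\tau\mapsto se^{i\tau}$, $0\leqslant\tau\leqslant2\pi$.

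For $Q\in\mathcal X$ and $f\in V$, the function $E$ of \eqref{E} satisfies $\mathcal ME=E$. This means that, for small $s>0$,
\begin{equation}\label{loop}
\int_{\Gamma_s}Q(\xi)f(2\xi-s)\,d\xi=0.
\end{equation}
It also gives
$$\int_c^s\mathcal MQ(\xi)f(2\xi-s)\,d\xi=E(s)-\int_{\Gamma_c}Q(\xi)f(2\xi-s)\,d\xi\in\Hol_0.$$
Hence $\mathcal M\mathcal X\subset\mathcal X$.

\medskip
\noindent\emph{Step 1: leading exponents.} Suppose that $Q\in\mathcal X$ satisfies $Q(s)=ws^\alpha(1+o(1))$ as $s\to0$, uniformly for $0\leqslant\arg s\leqslant2\pi$, with $w\neq0$. We claim that $\alpha\in\mathbb N$. The leading term of \eqref{loop} gives
$$\int_{\Gamma_1}t^\alpha(2t-1)^m\,dt=0\qquad\text{for all }m\in\mathcal I.$$
For $\alpha\notin\mathbb Z$, this integral is $(e^{2\pi i\alpha}-1)d(\alpha,m)$. For $\alpha=-k$ with $k$ a positive integer, it is $\pm2\pi i\,2^{k-1}\binom m{k-1}$. In both cases it is nonzero for large $m$, by Lemma \ref{numbers}(ii) in the first case. This proves the claim.

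\medskip
\noindent\emph{Step 2: no fractional powers and no poles.} Each $Q\in\mathcal X$ generates a finite-dimensional $\mathcal M$-invariant subspace of $\mathcal X$. An eigenvector of $\mathcal M$ in $\mathcal N$ has the form $s^\alpha\varphi(s)$ with $\varphi(0)\neq0$. By Step 1, the only eigenvalue of $\mathcal M$ on $\mathcal X$ is $1$. So
$$Q=\sum_{j=0}^JW_j(s)(\log s)^j,$$
with $W_j$ meromorphic at $0$. We show by induction on $J$ that all the $W_j$ are holomorphic. If $J\geqslant1$, the induction hypothesis applies to $\mathcal MQ-Q$. Its coefficients are obtained from $W_1,\dots,W_J$ by an invertible triangular matrix, so $W_1,\dots,W_J$ are holomorphic. A pole of $W_0$ would then be the leading term of $Q$, which Step 1 excludes. This last argument also settles the case $J=0$.

\medskip
\noindent\emph{Step 3: the logarithmic terms.} Now $Q$ is integrable at $0$, so $f$-regularity means that
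$$K_Qf(s)=s\sum_{j=0}^J\int_0^1W_j(ts)(\log s+\log t)^jf((2t-1)s)\,dt\in\Hol_0.$$
If $J=0$, we are done with $r=0$. Assume that $J\geqslant1$ and $W_J\neq0$. The coefficient of $(\log s)^J$ gives $K_{W_J}f=0$ for all $f\in V$. By Lemma \ref{kernel}, $W_J=re^{\kappa s}$ and all the functions $e^{\kappa s/2}f$ are odd.

If $J\geqslant2$, the coefficient of $(\log s)^{J-1}$ vanishes too. For $f$ of order $m$, which is odd, its leading term gives
$$W_{J-1}(0)\int_0^1(2t-1)^m\,dt+Jr\int_0^1(2t-1)^m\log t\,dt=0.$$
The first integral is zero, and the second one is positive because $\log$ is increasing. This is a contradiction, so $J=1$.
\end{proof}

\subsection{Continuation to the square}

We will use the following uniqueness property. Let $p_1,\dots,p_n$ be distinct nonreal points of $S_\rho$, and let $W_1,\dots,W_n$ be entire. Then
\begin{equation}\label{uniq}
\sum_jW_j(x)\log(1-x/p_j)\text{ extends meromorphically to }S_\rho\quad\Longrightarrow\quad W_1=\dots=W_n=0.
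\end{equation}
Indeed, continuation around $p_j$ changes the sum by $2\pi iW_j$.

\begin{proposition}\label{global}
Let $Q$ be Lipschitz on $(-L,L)$, and let $V$ be an infinite-dimensional subspace of $V_L(Q)$. There are a set $P\subset S_L\setminus\mathbb R$ without accumulation point in $S_L$, and numbers $r_p\in\mathbb C\setminus\{0\}$ and $\kappa_p\in\mathbb C$ for $p\in P$, with the following properties.
\begin{itemize}
\item[(i)] For each $\rho<L$, the function $Q-\sum_{p\in P,\,|p|_1\leqslant\rho}r_p\Lambda_{p,\kappa_p}$ belongs to $\Hol(S_{\rho'})$ for some $\rho'>\rho$.
\item[(ii)] Every $f\in V$ is $\kappa_p$-odd at every $p\in P$.
\end{itemize}
\end{proposition}

\begin{proof}
Call $\rho\in(0,L)$ \emph{good} if (i) at $\rho$ and (ii) hold for some finite set $P_\rho\subset\overline{S_\rho}\setminus\mathbb R$ and some numbers $r_p\neq0$, $\kappa_p$. By Lemma \ref{real}, $Q$ is real analytic, so small $\rho$ are good. If $\rho$ is good, so are all smaller numbers and all slightly larger ones. By \eqref{uniq}, the data attached to different good numbers are compatible. By \eqref{odd}, all the sets $P_\rho$ lie in the set $\Sigma$ of common zeros of $V$, which has no accumulation point in $S_L$. It remains to show that the supremum $\rho_*$ of the good numbers is $L$.

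Suppose that $\rho_*<L$. The union of the sets $P_\rho$, $\rho<\rho_*$, is finite. Subtracting the corresponding terms from $Q$, we obtain a function $H\in\Hol(S_{\rho_*})$. By Lemma \ref{conv}, for every $f\in V$, the function $K_Hf$ extends holomorphically to $S_L$. In $S_{\rho_*}$, this extension is given by \eqref{K}.

Fix $p\in\partial S_{\rho_*}$ and $\tau\in(0,1)$. The function $\int_0^{\tau p}H(\xi)f(2\xi-s)\,d\xi$ is holomorphic near $s=p$, because $2\xi-p\in[-p,p]\subset S_L$. Hence $\int_{\tau p}^sH(\xi)f(2\xi-s)\,d\xi$, defined for $s\in[\tau p,p)$, extends holomorphically near $p$. The expression $2\xi-s$ is preserved by affine changes of variable. So Proposition \ref{local} applies in the variable $1-s/p$. It gives $r_p$ and $\kappa_p$ such that $H-r_pe^{\kappa_ps}\log(1-s/p)$ extends holomorphically near $p$.

If $r_p\neq0$, every $f\in V$ is $\kappa_p$-odd at $p$, so that $p\in\Sigma$. In that case $p\notin\mathbb R$, since $H$ is bounded on $(-\rho_*,\rho_*)$. Thus $r_p\neq0$ for only finitely many boundary points. After subtracting the corresponding terms $r_p\Lambda_{p,\kappa_p}$, the function $H$ extends across every boundary point of the convex set $S_{\rho_*}$, hence to a larger square. So $\rho_*$ is good, and so are slightly larger numbers. This contradicts the definition of $\rho_*$.
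\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

Let $Q$ be the odd extension of $x\mapsto\int_0^xq$. The statements on $(b,\ell)$ follow from those on $(0,a)$ by the change of variable $x\mapsto\ell-x$.

\begin{proof}[Proof of (i)]
If $\mathcal F\neq\{0\}$, then $Q$ is real analytic on $(-a,a)$, by Proposition \ref{red} and Lemma \ref{real}. Assume now that $V=V_a^{\rm odd}(Q)$ is infinite-dimensional. By Proposition \ref{red}, it suffices to prove that $q$ is $a$-admissible.

We apply Proposition \ref{global} with $L=a$. Since $Q$ is real and odd, \eqref{uniq} shows that $P=\overline P=-P$, where the bar denotes conjugation, and that
\begin{equation}\label{sym}
(r_{\bar p},\kappa_{\bar p})=(\overline{r_p},\overline{\kappa_p}),\qquad(r_{-p},\kappa_{-p})=(-r_p,-\kappa_p).
\end{equation}
Since each $f\in V$ is odd, \eqref{odd} becomes
\begin{equation}\label{quasi}
f(s+2p)=e^{-\kappa_p(s+p)}f(s),\qquad p\in P,\quad s,\ s+2p\in S_a.
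\end{equation}

\noindent\emph{Step 1: the singularities are purely imaginary.} Suppose not. By symmetry, $P$ contains a point $p=p_1+ip_2$ with $p_1,p_2>0$. We treat the case $p_1\geqslant p_2$; the other one is obtained by exchanging the roles of the two axes. Let $\rho=p_1+p_2<a$.

The three points $\rho$, $\rho-2p$ and $\rho-2\bar p$ lie in $\overline{S_\rho}$. Applying \eqref{quasi} twice near them, we obtain a relation
\begin{equation}\label{quasi2}
f(s+4ip_2)=e^{\mu_1s+\mu_0}f(s)
\end{equation}
on an open set, with $\mu_0,\mu_1$ independent of $f\in V$. By analytic continuation, it holds on the convex set $S_a\cap(S_a-4ip_2)$.

We claim that every $s\in S_a$ can be moved into $\overline{S_\rho}$ by a bounded number of translations by $\pm4ip_2$, $\pm2p$, $\pm2\bar p$, without leaving $S_a$. Translations by $\pm4ip_2$ decrease $|\im s|$ until $|\im s|\leqslant2p_2$. Suppose that the resulting point $s=s_1+is_2$ is outside $\overline{S_\rho}$. By symmetry, we may assume $s_1,s_2\geqslant0$.
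\begin{itemize}
\item If $s_1\leqslant2p_1$, then $|s-2p|_1=2\rho-|s|_1<\rho$, and we stop at $s-2p$.
\item If $s_1>2p_1$, then $|s-2p|_1=s_1-2p_1+2p_2-s_2\leqslant|s|_1$. The imaginary part of $s-2p$ is still at most $2p_2$ in modulus, and the real part has decreased by $2p_1$. We repeat the argument with $s-2p$.
\end{itemize}
This proves the claim. By \eqref{quasi} and \eqref{quasi2}, it follows that
$$\sup_{S_a}|f|\leqslant C\sup_{\overline{S_\rho}}|f|,\qquad f\in V.$$
By Montel's theorem, the unit ball of $V$ for the norm of $C(\overline{S_\rho})$ is relatively compact. So $V$ is finite-dimensional, a contradiction.

\medskip
\noindent\emph{Step 2: the singularities are commensurable.} If $P$ is empty, then $Q\in\Hol(S_a)$ and we are done. Otherwise, let $p\in P$. Since $\bar p=-p$, \eqref{sym} shows that $r_p$ and $\kappa_p$ are purely imaginary. Write $\kappa_p=4\gamma_pp$, with $\gamma_p\in\mathbb R$.

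Fix $f\in V\setminus\{0\}$. By \eqref{quasi}, the real analytic function
$$F_p(t)=e^{-\gamma_pt^2}f(it),\qquad -a<t<a,$$
has period $2|p|$, which is less than the length of its interval of definition. So it extends to a nonzero periodic real analytic function on $\mathbb R$. For $p,p'\in P$, analyticity gives $F_p(t)=e^{(\gamma_{p'}-\gamma_p)t^2}F_{p'}(t)$ on all of $\mathbb R$. A nonzero continuous periodic function is bounded and does not tend to $0$ at infinity. Hence $\gamma_p=\gamma$ and $F_p=F$ do not depend on $p$.

The function $F$ is odd and nonzero, hence not constant. Its group of periods is therefore $2\beta\mathbb Z$ for some $\beta>0$. It follows that $P\subset i\beta\mathbb Z$, that $P$ is finite, and that $\kappa_{ik\beta}=ik\nu$ with $\nu=4\gamma\beta$. For $k\geqslant1$, set $c_k=2ir_{ik\beta}\in\mathbb R$ if $ik\beta\in P$, and $c_k=0$ otherwise. For real $x$, we have
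\begin{equation}\label{imag}
\frac1{2i}\big(\Lambda_{ik\beta,ik\nu}-\Lambda_{-ik\beta,-ik\nu}\big)(x)=\im\left(e^{ik\nu x}\log\Big(1+\frac{ix}{k\beta}\Big)\right).
\end{equation}
So Proposition \ref{global}(i) gives \eqref{form} with $L=a$. The function $H$ is odd because all the other terms are.
\end{proof}

\begin{proof}[Proof of (ii)]
By Proposition \ref{easy}, we have to show that $\mathcal E$ is dense.

Let $\varphi\in C_c^\infty(\omega_0)$, and let $\eta$ be smooth with $\eta(0)=\eta'(0)=\eta(T)=0$ and $\eta'(T)=1$. Put $z=\eta(t)\varphi(x)$ and $y=(z_t-z_{xx})/q$. This solves \eqref{sys} with a bounded control supported in $[0,T]\times\omega_0$, and goes from $(0,0)$ to $(\varphi/q,0)$. By \eqref{hyp}, the closure $\overline{\mathcal E}$ contains all the elements of $L^2(\Omega)$ that vanish outside $\omega$.

Next, choose $L>a$ such that \eqref{form} holds, and set $\gamma=\nu/(4\beta)$. The entire odd functions
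$$f_j(s)=e^{-\gamma s^2}\sinh(j\pi s/\beta),\qquad j\geqslant1,$$
are $ik\nu$-odd at $ik\beta$ for every integer $k\neq0$. By \eqref{imag} and Lemma \ref{conv}, they belong to $V_L^{\rm odd}(Q)$. Proposition \ref{red}(ii) and the previous paragraph then give $\mathbf 1_{(0,a)}f_j\in\overline{\mathcal E}$.

The span of the $f_j$ consists of the products of $e^{-\gamma x^2}\sinh(\pi x/\beta)$ with all polynomials in $\cosh(\pi x/\beta)$. It is dense in $L^2(0,a)$, because $\cosh$ is injective on $[0,\infty)$. So $\overline{\mathcal E}$ contains $L^2(0,a)$. If $b<\ell$, it contains $L^2(b,\ell)$ in the same way. Hence $\overline{\mathcal E}=L^2(\Omega)$.
\end{proof}

\section{An example: rational couplings}

In this section $\omega=(a,\ell)$, and $q$ is a nonzero real rational function without pole on $[0,\ell]$. Then \eqref{hyp} holds, so the system is null and approximately controllable for every $a$ and every $T$.

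\begin{proposition}\label{rat}
Such a function $q$ is $L$-admissible if and only if it is even and its poles in $S_L$ are simple, purely imaginary, and rational multiples of one another.
\end{proposition}

\begin{proof}
Assume \eqref{form}. Then $q$ is even, so it has no pole on $[-\ell,\ell]$. Its primitive is the sum of a rational function $R$ and of the terms $\operatorname{Res}_p(q)\log(1-x/p)$, where $p$ runs over the poles. We compare this with \eqref{form}, using \eqref{imag} and \eqref{uniq}. The logarithmic terms with $p\in S_L$ must agree, so the residues vanish on $S_L\setminus i\beta\mathbb Z$. It follows that $R\in\Hol(S_L)$. So the poles of $q$ in $S_L$ are simple and lie in $i\beta\mathbb Z$.

Conversely, suppose that $q$ is even and that its poles in $S_L$ are simple and lie in $i\beta\mathbb Z$. Then $q$ differs from an even element of $\Hol(S_L)$ by a finite real combination of the functions $k\beta/(x^2+k^2\beta^2)$. This is \eqref{form} with $\nu=0$.
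\end{proof}

Theorem \ref{th:main} now gives the following, where we take $\ell>2$ and $1<\mu<\ell$.
\begin{itemize}
\item For $q=1+x$, Goal \ref{goal} fails for every $a$. In fact, $z(T)=0$ forces $y(T)=0$ on $(0,a)$.
\item For $q=1/(1+x^2)$, it holds for every $a$, although $q$ has poles in $S_a$ when $a>1$.
\item For $q=1/(1+x^2)^2$, it holds for $a<1$ and fails for $a>1$.
\item For $q=1/(4+x^4)$, it holds for $a<2$ and fails for $a>2$.
\item For $q=1/(1+x^2)+1/(\mu^2+x^2)$ with $\mu\in\mathbb Q$, it holds for every $a$. With $\mu\notin\mathbb Q$, it holds for $a<\mu$ and fails for $a>\mu$.
\end{itemize}

\section{Further results, comments, open problems}

\paragraph{Higher dimension.} Consider \eqref{sys} on a bounded $C^2$ domain $\Omega\subset\mathbb R^d$, with $\Delta$ in place of $\partial_{xx}$, an open set $\omega\subset\Omega$, and $q\in L^\infty(\Omega)$. In $\Omega\setminus\overline\omega$, $y$ solves the heat equation, so $y(T)$ is real analytic there. Part of the rigidity survives.

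\begin{proposition}\label{dimd}
If $z(T)=0$ on an open set $G\subset\Omega\setminus\overline\omega$, then $q$ is almost everywhere equal to a real analytic function on $\{x\in G:\ y(T,x)\neq0\}$. In particular, if Goal \ref{goal} holds, then $q$ is real analytic on an open subset of full measure of $\Omega\setminus\overline\omega$.
\end{proposition}

\begin{proof}
We eliminate $q$ by differentiating in time, in the spirit of \cite{BK}, and then use nested balls as in \cite{MN}. Extend $h$ by $0$ for $t>T$, and put $f=y(T)$. Let $B_R$, with $R\leqslant1$, be a ball with closure in $G$, such that $f$ has no zero on this closure. We write $B_r$ for the concentric balls and $\|\cdot\|_r$ for the norm of $L^2(B_r)$.

The time derivatives of $(y,z)$ solve the same homogeneous system in $(0,\infty)\times G$. The interior parabolic estimate bounds the $L^2$ norm of $\partial_t(y,z)$ on a cylinder by $C\delta^{-2}$ times that of $(y,z)$ on its $\delta$-neighborhood. We iterate it with $\delta$ of order $1/k$ and use the Sobolev embedding in time. For $z_k=\partial_t^kz(T)$ and some $M\geqslant1$, this gives
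$$\|z_k\|_R\leqslant M^k(2k)!,\qquad k\geqslant1.$$
The second equation gives $z_{k+1}=\Delta z_k+q\Delta^kf$. As $z(T)=0$ in $G$, we get $z_1=qf$, and
\begin{equation}\label{chain}
\Delta z_k=z_{k+1}-a_kz_1,\qquad a_k=\frac{\Delta^kf}f,\qquad k\geqslant1.
\end{equation}
By Cauchy's estimates, after enlarging $M$, we have $|\partial^\alpha a_k|\leqslant M^{k+|\alpha|}(2k)!\,|\alpha|!$ on $B_R$. By \eqref{chain} and elliptic regularity, all the $z_k$ are smooth in $B_R$. Set
$$N_n=\sup\left\{\frac{(R-r)^n\|\partial^\alpha z_k\|_r}{M^k(2k+n)!}:\ k\geqslant1,\ |\alpha|=n,\ 0<r<R\right\},$$
so that $N_0\leqslant1$. We apply the interior estimate
$$\delta\|\nabla u\|_r+\delta^2\|\nabla^2u\|_r\leqslant C\big(\delta^2\|\Delta u\|_{r+\delta}+\|u\|_{r+\delta}\big)$$
to $u=\partial^\alpha z_k$, with $|\alpha|=n$ and $\delta=(R-r)/(2k+n+2)$. For $j\leqslant n$, we have
$$(R-r-\delta)^{-j}\leqslant e\,(R-r)^{-j},\qquad\binom nj(2k)!\,(n-j)!\,(j+2)!\leqslant(2k+n+2)!.$$
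So \eqref{chain} and Leibniz's formula yield $N_1\leqslant C$ and $N_{n+2}\leqslant C\sum_{j\leqslant n}M^{n-j}N_j$, with $C$ independent of $n$. By induction, $N_n\leqslant C_1^{n+1}$ for some $C_1$. Hence $z_1$, and with it $q=z_1/f$, is real analytic in $B_R$.

If Goal \ref{goal} holds, then for each component of $\Omega\setminus\overline\omega$ there is a solution with $z(T)=0$ such that $y(T)$ is not identically zero on that component. By analyticity, the zeros of $y(T)$ in that component form a relatively closed null set.
\end{proof}

\paragraph{The space $\mathcal F$ may have a positive finite dimension.} Take $p\in S_a$ with $\re p,\im p>0$. Let $\sigma$ and $\zeta$ be the Weierstrass functions of the lattice $2p\mathbb Z+2\bar p\mathbb Z$, and let $\kappa=-8\zeta(p)$. The entire odd function $f(s)=\sigma(2s)$ is real on $\mathbb R$ and satisfies $f(s+2p)=e^{-\kappa(s+p)}f(s)$. So it is $\pm\kappa$-odd at $\pm p$ and $\pm\bar\kappa$-odd at $\pm\bar p$. Let $q=Q'$, with $Q=\re(\Lambda_{p,\kappa}-\Lambda_{-p,-\kappa})$ on $\mathbb R$. This coupling is real analytic and nonzero, so it satisfies \eqref{hyp}. By \eqref{uniq}, it is not $a$-admissible. On the other hand, $f\in\mathcal F$ by Lemma \ref{conv} and Proposition \ref{red}(ii). Hence $0<\dim\mathcal F<\infty$.

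\paragraph{Disconnected control regions.} Suppose that an uncontrolled interval lies between two components of $\omega$. After centering it at $0$, the proof of Proposition \ref{red}(i) and Proposition \ref{global} apply, without any parity. So either the values of $y(T)$ compatible with $z(T)=0$ form a finite-dimensional space on this interval, or the primitive of $q$ has only singularities of type $\Lambda_{p,\kappa}$ in the corresponding square. Our description of their possible positions used the reflection at the Dirichlet endpoint. We do not know an explicit description in the interior case.

\paragraph{The critical length and degenerate couplings.} When $a=L_*(q)$ and $q$ is $a$-admissible, Theorem \ref{th:main} gives no answer. This case should depend on the growth of $H$ near $\partial S_a$, and we leave it open. We also do not know how far \eqref{hyp} can be weakened in Theorem \ref{th:main}(ii), for instance when $q$ is smooth and vanishes on a Cantor subset of $\omega$ of positive measure.

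\end{document}
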